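\documentclass[prl,aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\m}{{\bf m}}
\newcommand{\n}{{\bf n}}
\newcommand{\bs}{{\bf s}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\be}{{\bf e}}
\newcommand{\bo}{{\bf o}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bsigma}{\bm{\sigma}}
\DeclareMathOperator{\re}{Re}
\begin{document}

\title{Exactness of Low Rank Restricted Boltzmann Machines:\\ Gaussian versus Binary Intrinsic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
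A restricted Boltzmann machine confined to a $d$-dimensional intrinsic space can be trained by a convex optimization over non-negative charges carried by hyperplanes. We ask whether the optimum reproduces the data, when these are a mixture of independent spins with fields in that space and the number of spins grows at fixed $d$. The answer depends on the space. For Gaussian modes it is positive in every dimension: one explicit charge density, independent of $d$, cancels the entropy, and any finite mixture is represented up to an exponentially small error with a bounded number of hidden units. For random binary modes it is negative for all $d\ge 11$. On suitably chosen spaces the likelihood loss approaches half a bit per spin for $d=2$, and the maximal value of one bit for $d=3$. On each of the failing spaces some finite mixture costs an extensive loss to every machine of rank $d$, whatever its weights, biases and number of hidden units.
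\end{abstract}

\maketitle

The restricted Boltzmann machine (RBM)~\cite{Smolensky} couples $N$ visible spins $s_i=\pm1$ to $N_h$ hidden spins $\sigma_j=\pm1$ through
\begin{equation}\label{eq:rbm}
Q(\bs,\bsigma)\propto\exp\Bigl(\sum_{i,j}s_iW_{ij}\sigma_j-\sum_i\eta_is_i-\sum_j\theta_j\sigma_j\Bigr),
\end{equation}
and models data by the marginal $Q(\bs)$. Clustered data are hard for its usual Monte Carlo training. Decelle and Furtlehner~\cite{DeFu} found a way around this when the clusters lie in a flat space of small dimension $d$. If $W$ is confined to that space, each hidden unit acts on the $d$ magnetizations as a charged hyperplane, and optimizing the charges is a convex problem. They obtained very accurate models on two examples, with $d=1$ and $d=2$. The method has since been extended into a pre-training procedure for real data~\cite{Bereux}.

The expressive power of this family is related in~\cite{DeFu} to the universal approximation property of the RBM~\cite{LeRoBe}. That property, like the representation of mixtures with disjoint supports~\cite{MoRaAy}, leaves the rank of $W$ free. The known limitations of the RBM, e.g.~\cite{MoMo,Martens}, concern the number of hidden units. In the Coulomb formulation the situation is reversed: hidden units are unlimited, the rank is fixed, and the charges are non-negative. Such charges do not generate all convex potentials when $d\ge2$. This is familiar for zonoids~\cite{Witsenhausen} and shallow convex networks~\cite{Haubner}, and Pinelis~\cite{Pinelis} gave a short proof based on Popoviciu's inequality~\cite{Popoviciu}.

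Here we ask on which intrinsic spaces non-negative charges are nevertheless sufficient. The results just quoted do not decide this, because only one convex function turns out to matter, the opposite of the entropy. It is the Legendre transform of a Coulomb potential, so the question is a relative of the classical search for zonoids whose polars are zonoids~\cite{Schneider}. We show that a Gaussian random space has the required property in every dimension. Binary modes, whose first two instances are the examples of~\cite{DeFu}, lose it by $d=11$ at the latest.

\paragraph*{Learning as a screening problem.}
\textemdash~The intrinsic space is spanned by $d$ modes, whose components at site $i$ form a vector $\bu_i\in\R^d$ (this is $\sqrt{N_v}\,u_i^\alpha$ in~\cite{DeFu}; orthonormality is not needed). Throughout, $d$ is fixed and $N\to\infty$. We assume that the empirical law of the $\bu_i$ converges, weakly and in first absolute moment, to a law $p_\bu$ whose support spans $\R^d$. Let
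\[
\m(\bs)=\frac1N\sum_i\bu_is_i,\qquad
\Phi(\bmu)=\EE_{p_\bu}\log\cosh(\bu\cdot\bmu),\qquad
\I(\m)=\sup_{\bmu}\,[\bmu\cdot\m-\Phi(\bmu)].
\]
The configurational entropy is $\log2-\I$. The function $\I$ is even and convex. It takes values in $[0,\log2]$ on the convex body $\D$ with support function $\EE|\bu\cdot\bmu|$, and is infinite elsewhere. The map $\bmu\mapsto\m_{\bmu}=\nabla\Phi(\bmu)$ is a homeomorphism from $\R^d$ onto the interior $\D^\circ$.

As in~\cite{DeFiFu}, the data are mixtures of independent spins with fields in the intrinsic space,
\[
P_\omega=\int P_{\bmu}\,d\omega(\bmu),\qquad
P_{\bmu}(\bs)=\prod_i\frac{e^{s_i\bu_i\cdot\bmu}}{2\cosh(\bu_i\cdot\bmu)} .
\]
The probability measure $\omega$ has compact support and does not depend on $N$. When it has finitely many atoms $\bmu_k$ we speak of a finite mixture, with clusters at $\m_k=\m_{\bmu_k}$.

We call an RBM \emph{aligned} if $\bm\eta$ and the columns of $W$ lie in the intrinsic space. Its visible law then has the form
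\[
Q(\bs)=2^{-N}e^{NV(\m(\bs))},
\]
where the potential $V$ includes the normalization. It belongs to the cone $\Cc$ of finite sums $\sum_a\varphi_a(\n_a\cdot\m)$ with $\varphi_a:\R\to\R$ convex. On compact sets, every element of $\Cc$ is a uniform limit of Coulomb potentials
\begin{equation}\label{eq:coulomb}
V(\m)=\bw_0\cdot\m-z_0+\sum_{j=1}^{N_h}|\bw_j\cdot\m-z_j|,
\end{equation}
in which hyperplane $j$ carries the charge $|\bw_j|$. We say that the entropy can be \emph{screened} if $\I$ is a locally uniform limit on $\D^\circ$ of elements of $\Cc$, that is, if the free energy $\I-V$ can be made flat. Define
\begin{equation}\label{eq:Delta}
\Delta[\omega]=\inf\Bigl\{\int(\I-V)(\m_{\bmu})\,d\omega(\bmu)\ :\ V\in\Cc,\ V\le\I\text{ on }\D\Bigr\}.
\end{equation}

\begin{theorem}\label{th:loss}
(a) The infimum of $\KL(P_\omega\Vert Q)/N$ over aligned RBMs, with any number of hidden units, tends to $\Delta[\omega]$.

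(b) If the entropy can be screened, then $\Delta[\omega]=0$ for all $\omega$. Otherwise $\Delta[\omega]>0$ for some finite mixture.

(c) Let $\omega$ be a finite mixture with $\Delta[\omega]>0$. There is $c>0$ such that, for large $N$, every aligned RBM has $Q(|\m-\m_k|\le c)\le e^{-cN}$ for at least one cluster $k$.

(d) Suppose in addition that the $\bu_i$ are uniformly bounded and that the $\bmu_k$ affinely span $\R^d$. There is $c>0$ such that, for large $N$, every RBM with $\operatorname{rank}W\le d$, aligned or not, has $\KL(P_\omega\Vert Q)\ge cN$.
\end{theorem}

The proof is in Appendices~\ref{app:loss} and~\ref{app:rank}. Formula~(\ref{eq:Delta}) is a one-sided regression of the entropy. It gives a precise form to the idea of~\cite{DeFu} that the potential should fit the entropy term on the data and stay below it elsewhere.

If the $\bu_i$ lie on only $d$ lines through the origin, $\I$ is a sum of $d$ functions of one linear form each, and screening is automatic. Both examples of~\cite{DeFu} are of this kind, so they do not test the sign constraint.

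\paragraph*{Exact screening for Gaussian modes.}
\textemdash~Let now $p_\bu$ be the standard Gaussian law. This is the almost sure limit for independent Gaussian modes, which span a uniformly random subspace. Then $\D$ is the ball of radius $r_0=\sqrt{2/\pi}$, and $|\m_{\bmu}|=r_0R(1/|\bmu|)$, where
\begin{equation}\label{eq:R}
R(\zeta)=\int_0^\infty xe^{-x^2/2}\tanh(x/\zeta)\,dx .
\end{equation}
The function $\tau=R^{-2}-1$ is analytic for $\re\zeta>0$ and continuous up to the imaginary axis. The charges are determined by its boundary values, that is, by the response of the spins to an imaginary field:
\begin{equation}\label{eq:q}
q(z)=\frac{e^{\pi z^2/4}}{\sqrt{2\pi}\,z}\int_{-\infty}^{\infty}\Bigl(1-\re e^{\pi z^2\tau(iy)/4}\Bigr)\frac{dy}{y^2},\qquad z>0 .
\end{equation}

\begin{theorem}\label{th:gauss}
Let $p_\bu$ be standard Gaussian, in any dimension $d$.

(a) We have $\inf_{z>0}q(z)>0$. With ${\bf g}$ a standard Gaussian vector of $\R^d$,
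\begin{equation}\label{eq:screen}
\I(\m)=\EE_{\bf g}\int_0^\infty q(z)\,\bigl(|{\bf g}\cdot\m|-z\bigr)_+\,dz,\qquad|\m|<r_0 .
\end{equation}
Hence the entropy can be screened, and $\Delta[\omega]=0$ for all $\omega$.

(b) For every finite mixture $\omega$ there are $N_h$ and $c>0$, independent of $N$, such that for large $N$ some aligned RBM with $N_h$ hidden units satisfies $Q(\bs)\ge(1-e^{-cN})P_\omega(\bs)$ for all $\bs$. In particular $\KL(P_\omega\Vert Q)$ is exponentially small.
\end{theorem}

Since $(|x|-z)_+=\frac12|x-z|+\frac12|x+z|-z$, Eq.~(\ref{eq:screen}) is a positive superposition of charged hyperplanes. The positivity comes from the inequality $\re\tau(iy)\le0$, which says that the curve $R(iy)$ never enters the Bernoulli lemniscate (Appendix~\ref{app:gauss}). The positive lower bound on $q$ leaves enough room to absorb finite size effects, which gives (b) (Appendix~\ref{app:finite}).

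\paragraph*{Study cases without screening.}
\textemdash~Take three points $\bx_1,\bx_2,\bx_3$ with positive weights. For $S\subset\{1,2,3\}$ let $\alpha_S$ be the total weight of $S$ and $\bx_S$ its barycenter. Every $V\in\Cc$ satisfies the weighted Popoviciu inequality
\begin{equation}\label{eq:pop}
\sum_{|S|=2}\alpha_SV(\bx_S)\le\sum_{|S|=1,3}\alpha_SV(\bx_S).
\end{equation}
Indeed this is an equality for affine functions, and for one hyperplane it is Hlawka's inequality $|a+b|+|b+c|+|c+a|\le|a|+|b|+|c|+|a+b+c|$ for real numbers. A machine that favors clusters on the three sides of a triangle must therefore also favor its vertices or its center. If $\I$ violates~(\ref{eq:pop}) in $\D^\circ$, three clusters at the pair barycenters have $\Delta>0$. The point is to find violations by actual spin entropies.

\begin{theorem}\label{th:fail}
Let $\epsilon>0$.

(a) If $p_\bu$ is uniform on $\{-1,1\}^d$ and $d\ge11$, some mixture of three clusters has $\Delta>0$.

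(b) For $d=2$ there are a law $p_\bu$ with three atoms and a mixture of three clusters with $\Delta>\frac12\log2-\epsilon$.

(c) For $d=3$ there are a finitely supported $p_\bu$ and a finite mixture with $\Delta>\log2-\epsilon$.
\end{theorem}

See Appendices~\ref{app:binary} and~\ref{app:worst}. Part (c) is optimal, since $V=0$ gives $\Delta\le\log2$. In that example the data have almost no entropy, and yet the best aligned machine has almost the likelihood of fair coin flips.

Adding clusters preserves $\Delta>0$. So in all three cases, with the $\bu_i$ in the support of $p_\bu$, Theorem~\ref{th:loss}(d) yields a finite mixture on which every RBM of rank $d$ has an extensive loss. In case (b) no cluster needs to be added. If the three $\bmu_k$ were collinear, then $\max_k[\bmu_k\cdot\m-\Phi(\bmu_k)]$ would belong to $\Cc$ and give $\Delta=0$. Thus these three clusters, whose fields lie in a plane, defeat all machines of rank two. Rank three brings the loss down to $o(N)$: take as modes the indicators of the three groups of sites.

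\paragraph*{Discussion.}
\textemdash~The convex relaxation of~\cite{DeFu} removes the bad local optima of RBM training. Whether its global optimum is good is a separate matter, decided by the distribution of the entries of the modes. For Gaussian entries no likelihood per spin is lost, in any dimension. For other entries the intrinsic dimension can be strictly smaller than the rank that is needed, and adding hidden units does not help. In that case one of the clusters is exponentially suppressed for a reason unrelated to sampling. A violation of~(\ref{eq:pop}) by $\I$ detects this before any training.

We have not settled binary modes for $3\le d\le10$. For $d\ge11$ our proof uses strongly polarized clusters and gives no useful estimate of $\Delta$, which may be very small. The large losses in Theorem~\ref{th:fail}(b,c) use very inhomogeneous modes and concern aligned machines; the constant in Theorem~\ref{th:loss}(d) may be smaller. Finally, Theorem~\ref{th:gauss} assumes that the data have no bias transverse to the intrinsic space. It would be useful to know whether it extends to the biased setting of~\cite{Bereux}.

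\appendix

\section{Optimal likelihood per spin}\label{app:loss}

We use three facts from~\cite{Rockafellar}. The gradient of a differentiable, strictly convex function on $\R^d$ is a homeomorphism onto the interior of the domain of its Legendre transform (Theorem~26.5). Finite convex functions that converge on a dense subset of an open convex set converge locally uniformly (Theorem~10.8). A pointwise bounded sequence of such functions has a locally uniformly convergent subsequence (Theorem~10.9). The letters $c,C$ denote positive constants independent of $N$.

Let $\Phi_N$ and $\D_N$ be defined with the empirical law of the $\bu_i$. Then $\D_N$ contains every $\m(\bs)$, and
\[
P_{\bmu}(\bs)=2^{-N}e^{N[\bmu\cdot\m(\bs)-\Phi_N(\bmu)]}.
\]
By assumption $\Phi_N\to\Phi$ and $\nabla\Phi_N\to\nabla\Phi$ pointwise, and $\D_N\to\D$ in the Hausdorff sense. Uniform integrability gives $\max_i|\bu_i|=o(N)$, hence $N^{-2}\sum_i|\bu_i|^2\to0$. So $\m(\bs)\to\m_{\bmu}$ in $P_{\bmu}$-probability.

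Suppose that $V_n\in\Cc$ converge locally uniformly on $\D^\circ$ to some $V\le\I$. For $0<\lambda<1$, $\epsilon>0$ and large $n$, we have $V_n(\lambda\m)-\epsilon\le\I(\lambda\m)\le\I(\m)$ on all of $\D$. Using these functions in~(\ref{eq:Delta}) and letting $n\to\infty$, $\epsilon\to0$, $\lambda\to1$ gives
\begin{equation}\label{eq:shrink}
\Delta[\omega]\le\int(\I-V)(\m_{\bmu})\,d\omega .
\end{equation}

\begin{lemma}\label{lem:compact}
Let $Q_N$ be aligned RBMs with potentials $V_N$, along a sequence $N\to\infty$.

(i) For large $N$, $V_N\le\log2$ on $\D_N$.

(ii) If $V_N(\bx_N)\ge-C$ for some points $\bx_N$ in a compact subset of $\D^\circ$, then a subsequence converges locally uniformly on $\D^\circ$ to some $V\le\I$.

(iii) Let $\omega$ be a finite mixture. Suppose that for each $k$ there are configurations $\bs$, depending on $N$, with $\m(\bs)\to\m_k$ and $Q_N(\bs)\ge e^{-o(N)}P_{\bmu_k}(\bs)$. Then $\Delta[\omega]=0$.
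\end{lemma}

\emph{Proof.} We have
\begin{equation}\label{eq:KL}
0\le\frac1N\KL(P_{\bmu}\Vert Q_N)=\bmu\cdot\nabla\Phi_N(\bmu)-\Phi_N(\bmu)-\EE_{P_{\bmu}}V_N(\m(\bs)).
\end{equation}
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
V_N(\nabla\Phi_N(\bmu))\le\bmu\cdot\nabla\Phi_N(\bmu)-\Phi_N(\bmu)\le\log2 .
\end{equation}
The range of $\nabla\Phi_N$ is dense in $\D_N$, which gives (i).

For (ii), write $\bx_N=t\by+(1-t)\by'$ with $\by\in\D^\circ$ arbitrary and $t>0$ so small that $\by'$ stays in a compact subset of $\D^\circ$. Convexity and (i) bound $V_N(\by)$ from below, and (i) bounds it from above. So a convergent subsequence exists, and~(\ref{eq:jensen}) gives $V\le\I$.

In (iii) the hypothesis reads $V_N(\m(\bs))\ge\I(\m_k)-o(1)$. The limit in (ii) thus equals $\I$ at each $\m_k$, and~(\ref{eq:shrink}) concludes. $\square$

\emph{Proof of Theorem~\ref{th:loss}(a).} For any $Q$,
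\begin{equation}\label{eq:MI}
\int\KL(P_{\bmu}\Vert Q)\,d\omega=\KL(P_\omega\Vert Q)+\int\KL(P_{\bmu}\Vert P_\omega)\,d\omega .
\end{equation}
The last term is $o(N)$. To see this, take for $Q$ the uniform mixture over a fine finite net of the support of $\omega$, and use $|\log(P_{\bmu}/P_{\bmu'})|\le CN|\bmu-\bmu'|$. With~(\ref{eq:KL}) we get, uniformly over aligned machines,
\begin{equation}\label{eq:KL2}
\frac1N\KL(P_\omega\Vert Q_N)=\int\I(\m_{\bmu})\,d\omega-\EE_{P_\omega}V_N(\m(\bs))+o(1).
\end{equation}

For the lower bound, consider any sequence along which the left side stays bounded. Under $P_\omega$, $\m(\bs)$ lies in a fixed compact subset of $\D^\circ$ with probability tending to one. Together with (i), this provides points $\bx_N$ as in (ii). Along the resulting subsequence, (i) and the local uniform convergence give $\limsup\EE_{P_\omega}V_N\le\int V(\m_{\bmu})\,d\omega$. By~(\ref{eq:shrink}), the lower limit of~(\ref{eq:KL2}) is at least $\Delta[\omega]$.

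For the upper bound it is enough to consider $V\le\I$ of the form~(\ref{eq:coulomb}). Write $V=\max_{\bsigma}\ell_{\bsigma}$, with
\begin{equation}\label{eq:ell}
\ell_{\bsigma}(\m)=\bw_0\cdot\m-z_0+\sum_j\sigma_j(\bw_j\cdot\m-z_j)=\bmu_{\bsigma}\cdot\m-c_{\bsigma},
\end{equation}
and choose
\begin{equation}\label{eq:map}
W_{ij}=\bu_i\cdot\bw_j,\qquad\eta_i=-\bu_i\cdot\bw_0,\qquad\theta_j=Nz_j .
\end{equation}
Then $Q(\bs,\bsigma)=2^{-N}e^{N\ell_{\bsigma}(\m(\bs))}/Z$ with $Z=\sum_{\bsigma}e^{N[\Phi_N(\bmu_{\bsigma})-c_{\bsigma}]}$. The inequality $\ell_{\bsigma}\le\I$ means $\Phi(\bmu_{\bsigma})\le c_{\bsigma}$. Hence $Z\le e^{o(N)}$ and $V_N\ge V-o(1)$, and~(\ref{eq:KL2}) concludes.

\emph{Proof of (b).} The first claim is~(\ref{eq:shrink}) with $V=\I$. If $\Delta$ vanishes on all finite mixtures, there are $V_n\in\Cc$ within $1/n$ of $\I$ at the first $n$ points of a dense sequence in $\D^\circ$. They converge locally uniformly to $\I$.

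\emph{Proof of (c).} If the claim fails, there are $c_N\to0$ and aligned machines, along a subsequence, which give probability more than $e^{-c_NN}$ to each event $\{|\m-\m_k|\le c_N\}$. Each event then contains a configuration with $Q_N(\bs)\ge e^{-c_NN}P_{\bmu_k}(\bs)$. Lemma~\ref{lem:compact}(iii) gives $\Delta[\omega]=0$, a contradiction.

\section{Machines of rank $d$ with arbitrary weights}\label{app:rank}

We prove Theorem~\ref{th:loss}(d). Suppose that RBMs $Q$ of rank at most $d$ have $\KL(P_\omega\Vert Q)=o(N)$ along a subsequence. Write $P_k=P_{\bmu_k}$. By~(\ref{eq:MI}), $\KL(P_k\Vert Q)=o(N)$ for every $k$. We show that $Q$ is then nearly aligned. Some care is needed because a few sites could carry huge weights.

\emph{Step 1: the fields are close on most sites.} Put $p(s|f)=e^{sf}/(2\cosh f)$. The law $Q$ is a mixture of product measures $\prod_ip(s_i|f_i)$, with $f$ in the affine space $\mathcal A=-\bm\eta+\operatorname{Im}W$ of dimension at most $d$. For each $\bs$ choose $f(\bs)\in\mathcal A$ with $\prod_ip(s_i|f_i(\bs))\ge Q(\bs)$. Fix $k$ and set
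\[
f_i^k=\bu_i\cdot\bmu_k,\qquad\delta_i=f_i(\bs)-f_i^k,\qquad r_i=\log\frac{p(s_i|f_i(\bs))}{p(s_i|f_i^k)} .
\]
Then $\EE_{P_k}\sum_ir_i\ge-o(N)$. Following a standard device of likelihood theory~\cite{Geer}, introduce the averaged measures $\tilde P^f(\bs)=\prod_i\frac12[p(s_i|f_i)+p(s_i|f_i^k)]$. Since $\log\frac{1+e^r}2=\frac r2+\log\cosh\frac r2$, Jensen's inequality gives
\[
\EE_{P_k}\sum_i\Bigl(\frac{r_i}2+\log\cosh\frac{r_i}2\Bigr)\le\log\sum_{\bs}\sup_{f\in\mathcal A}\tilde P^f(\bs).
\]
The hyperplanes $p(1|f_i)=l/N$, with $i\le N$ and $0<l<N$, cut $\mathcal A$ into $O(N^{2d})$ cells. The factors of $\tilde P^f$ are bounded below, because the $f_i^k$ are bounded. So within a cell $\tilde P^f(\bs)$ varies by a factor at most $(1+C/N)^N$. The right side is therefore $O(\log N)$.

It follows that $\EE_{P_k}\sum_i\log\cosh(r_i/2)=o(N)$, and by convexity $\EE_{P_k}\sum_i|r_i|=o(N)$. The function $\log p(1|\cdot)$ is increasing and concave, so $|r_i|\ge c\min(1,|\delta_i|)$ and $|r_i|\ge c(-s_i\delta_i)_+$. Thus
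\begin{equation}\label{eq:two}
\EE_{P_k}\sum_i\min(1,|\delta_i|)=o(N),\qquad\EE_{P_k}\sum_i(-s_i\delta_i)_+=o(N).
\end{equation}

\emph{Step 2: a parametrization of $\mathcal A$.} Number the atoms so that $\bmu_0,\dots,\bmu_d$ are affinely independent. By~(\ref{eq:two}) there are $\tilde f^k\in\mathcal A$ with $\sum_i\min(1,|\tilde f_i^k-f_i^k|)=o(N)$. Let $e_i$ be the affine function on $\R^d$ with $e_i(\bmu_k)=\tilde f_i^k-f_i^k$ for $k\le d$, and let $\|e_i\|=\max_{k\le d}|e_i(\bmu_k)|$. The affine map $H_i(\bmu)=\bu_i\cdot\bmu+e_i(\bmu)$ sends $\R^d$ into $\mathcal A$.

The $\bu_i$ are bounded, and $N^{-1}\sum_i\bu_i\bu_i^T$ has a positive definite limit. Also $\|e_i\|=o(1)$ outside $o(N)$ sites. Hence, for large $N$ and all $\bmu,\bmu'$, at least $cN$ sites satisfy $|H_i(\bmu)-H_i(\bmu')|\ge c|\bmu-\bmu'|$. So $H$ is injective, and it is onto $\mathcal A$ because $\dim\mathcal A\le d$. Write $f(\bs)=H(\bmu(\bs))$. The same bound and the first part of~(\ref{eq:two}) give $\epsilon_N\to0$ with $P_k(|\bmu(\bs)-\bmu_k|\le\epsilon_N)\to1$.

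\emph{Step 3: the remaining sites carry little weight.} Let $k\le d$, and let $i$ be a site with $|e_i(\bmu_k)|=\|e_i\|$. With $P_k$-probability at least $c$, we have both $s_ie_i(\bmu_k)\le0$ and $|\bmu(\bs)-\bmu_k|\le\epsilon_N$. Since $\delta_i=\bu_i\cdot(\bmu(\bs)-\bmu_k)+e_i(\bmu(\bs))$, on this event
\[
-s_i\delta_i\ge\tfrac12\|e_i\|-C\epsilon_N .
\]
Summing over these sites and over $k\le d$, the second part of~(\ref{eq:two}) yields $\sum_i\|e_i\|=o(N)$.

\emph{Step 4: conclusion.} Write $H_i(\bmu)=\tilde\bu_i\cdot\bmu+e_i(0)$. Removing the fields $e_i(0)$ from the visible bias changes $\log Q$ by $o(N)$ uniformly, and gives a machine aligned with the modes $\tilde\bu$. These have the same limit law $p_\bu$. Replacing $\bu$ by $\tilde\bu$ changes $\m(\bs)$ by $o(1)$ and $\log P_k$ by $o(N)$, uniformly.

The negative part of $\log(P_k/Q)$ has $P_k$-mean at most one, so $N^{-1}\log(P_k/Q)\to0$ in $P_k$-probability, for every atom. Typical configurations of $P_k$ therefore satisfy the hypothesis of Lemma~\ref{lem:compact}(iii) for the modes $\tilde\bu$. This gives $\Delta[\omega]=0$, a contradiction.

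\section{Gaussian charge density}\label{app:gauss}

We prove Theorem~\ref{th:gauss}(a). Let $\phi(x)=xe^{-x^2/2}$.

\emph{Continuation to imaginary fields.} The integral~(\ref{eq:R}) is analytic for $\re\zeta>0$. There $\re R>0$, because $\tanh$ preserves the right half-plane. For $0\le\arg\zeta<\pi/2$ we may rotate the contour to $x\in e^{i\pi/8}\R_+$. Then $w=x/\zeta$ stays in the sector $|\arg w|\le3\pi/8$, up to and including $\arg\zeta=\pi/2$. In this sector $|\tanh w-1|\le Ce^{-c|w|}$ and $|\tanh w-w|\le C|w|^3$. Using also $R(\bar\zeta)=\overline{R(\zeta)}$, we see that $R$ extends continuously to the closed half-plane, with $R=1+O(|\zeta|^2)$ at zero and $R=\sqrt{\pi/2}\,\zeta^{-1}+O(|\zeta|^{-3})$ at infinity. Hence
\begin{equation}\label{eq:asym}
\tau(\zeta)=O(|\zeta|^2)\quad(\zeta\to0),\qquad\tau(\zeta)=\frac2\pi\zeta^2+O(1)\quad(\zeta\to\infty).
\end{equation}

For $y>0$ put $\lambda=2/y$ and $a=\pi/\lambda$. Insert $\tanh w=1+2\sum_{j\ge1}(-1)^je^{-2jw}$ on the rotated contour, where the $j$th term contributes $O(j^{-2})$. Rotating each term back gives
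\[
R(iy)=1+2\sum_{j\ge1}(-1)^j\int_0^\infty\phi(x)e^{ij\lambda x}dx=X-iY .
\]
Poisson summation for the real part, and $\int_0^\infty\phi(x)\sin(tx)\,dx=\sqrt{\pi/2}\,\phi(t)$ for the imaginary part, yield
\[
X=2a\sum_{n\ge0}\phi\bigl((2n+1)a\bigr),\qquad Y=\sqrt{2\pi}\sum_{j\ge1}(-1)^{j-1}\phi(j\lambda).
\]
In particular $X>0$. So $R$ has no zero in the closed half-plane, and $\tau$ is continuous there.

\begin{lemma}\label{lem:lemniscate}
$\re\tau(iy)\le0$ for all real $y$.
\end{lemma}

\emph{Proof.} By symmetry take $y>0$. The claim is $X^2-Y^2\le(X^2+Y^2)^2$. It clearly holds if $X\ge1$ or $Y\ge X$. It also holds if $Y^2\ge1/8$, because $t-t^2\le1/4$ for $t=X^2+Y^2$. We check that one of these three conditions always applies.

For $b>0$ and $0\le\vartheta\le1$ let $S_b(\vartheta)=b\sum_{n\ge0}\phi((n+\vartheta)b)$. We use the Euler--Maclaurin formula of order four~\cite{AS}, with Bernoulli polynomials $B_j$ and $|B_4|\le1/30$ on $[0,1]$. Since $\phi(0)=\phi''(0)=0$, $\phi'(0)=1$ and $\phi'''(0)=-3$, it reads
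\begin{equation}\label{eq:EM}
\Bigl|S_b(\vartheta)-1+\frac{b^2}2B_2(\vartheta)-\frac{b^4}8B_4(\vartheta)\Bigr|\le\frac{Mb^4}{720},\qquad M=\int_0^\infty|\phi^{(4)}| .
\end{equation}
Here $\phi^{(4)}={\rm He}_5(x)e^{-x^2/2}$, with ${\rm He}_5$ the Hermite polynomial of Gaussian mean square $5!$. The Cauchy--Schwarz inequality gives $M\le\sqrt{60\pi}<13.75$. We need the values $B_2(\frac12)=-\frac1{12}$, $B_2(1)=\frac16$, $B_4(\frac12)=\frac7{240}$ and $B_4(1)=-\frac1{30}$.

(1) \emph{$a^2\le2/3$.} With $b=2a$ we have $b^2\le8/3$, and
\[
X=S_b(\tfrac12)\ge1+\frac{b^2}{720}\Bigl[30-b^2\Bigl(M-\frac{21}8\Bigr)\Bigr]\ge1 .
\]

(2) \emph{$2/3\le a^2\le4$.} The first term of $X$ is $2a^2e^{-a^2/2}$. It is unimodal, and exceeds $0.95$, $1.03$ and $1.08$ at $a^2=2/3$, $3/4$ and $4$ respectively. On $2/3\le a^2\le3/4$ the second term $6a^2e^{-9a^2/2}$ exceeds $0.15$. So $X\ge1$.

It remains to treat $a\ge2$, that is $\lambda\le\pi/2$.

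(3) \emph{$0.9\le\lambda\le\pi/2$.} Since $\phi$ decreases on $[1,\infty)$, the terms $j\ge3$ of $Y$ have a non-negative sum. Hence
\[
Y\ge\sqrt{2\pi}\,\phi(\lambda)\bigl(1-2e^{-3\lambda^2/2}\bigr)\ge2.5\times0.45\times0.4>8^{-1/2}.
\]

(4) \emph{$\lambda\le0.9$.} With $b=2\lambda$ we have $b^2\le3.24$, and~(\ref{eq:EM}) gives
\[
Y=\frac{\sqrt{2\pi}}b\bigl[S_b(\tfrac12)-S_b(1)\bigr]\ge\sqrt{2\pi}\,\frac b8\Bigl[1-b^2\Bigl(\frac M{45}-\frac1{16}\Bigr)\Bigr].
\]
The bracket exceeds $0.21$, so $Y\ge0.4/a$. Also $a>3.49$, so $aX\le2.01\,a^3e^{-a^2/2}<0.2$. Thus $Y\ge X$. $\square$

\emph{Inversion.} The next step is a form of Carleman's formula~\cite{Titchmarsh}. Fix $\zeta_0>0$. Then $\tau_0=\tau(\zeta_0)>0$; let $F=1-\tau/\tau_0$. On the imaginary axis $\re F\ge1$ by Lemma~\ref{lem:lemniscate}, and $\arg F\to0$ at both ends. On a large right half-circle $\arg F$ increases by $2\pi+o(1)$, by~(\ref{eq:asym}). By the argument principle $F$ has exactly one zero in the half-plane, counted with multiplicity, and this zero is $\zeta_0$.

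The function
\[
U(\zeta)=\log\Bigl|F(\zeta)\,\frac{\zeta_0+\zeta}{\zeta_0-\zeta}\Bigr|
\]
is thus harmonic in the half-plane, continuous up to the boundary, and $O(\log|\zeta|)$ at infinity. By the Phragm\'en--Lindel\"of principle it equals its Poisson integral, so for $x>0$
\[
\frac{U(x)}x=\frac1\pi\int_{-\infty}^\infty\frac{\log|F(iy)|}{x^2+y^2}\,dy .
\]
Let $x\to0$. The left side tends to $2/\zeta_0$ by~(\ref{eq:asym}), and monotone convergence applies on the right. Next we use Frullani's formula
\[
\log\Bigl|1-\frac w{\tau_0}\Bigr|=\int_0^\infty e^{-t\tau_0}\bigl(1-\re e^{tw}\bigr)\frac{dt}t,\qquad\re w\le0 .
\]
Its integrand is non-negative, so the integrals may be exchanged:
\begin{equation}\label{eq:inv}
\frac1{\zeta_0}=\frac1{2\pi}\int_0^\infty e^{-t\tau_0}G(t)\,\frac{dt}t,\qquad
G(t)=\int_{-\infty}^\infty\bigl(1-\re e^{t\tau(iy)}\bigr)\frac{dy}{y^2}.
\end{equation}

\emph{The entropy.} The function $\I$ is radial. At radius $r=r_0R(\zeta_0)$ its radial derivative is $|\bmu|=1/\zeta_0$, and $\tau_0=2/(\pi r^2)-1$. The substitution $t=\pi z^2/4$ turns~(\ref{eq:inv}) into
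\[
\frac{d\I}{dr}=r_0\int_0^\infty q(z)\,e^{-z^2/2r^2}dz .
\]
For a standard Gaussian $g$ we have $\frac d{dr}\EE(r|g|-z)_+=r_0e^{-z^2/2r^2}$. Integrating from $r=0$ gives~(\ref{eq:screen}).

By~(\ref{eq:asym}), $\re\tau(iy)\le-y^2/2$ for $|y|$ larger than some $y_0$. Hence
\[
G(t)\ge\int_{|y|>y_0}\bigl(1-e^{-ty^2/2}\bigr)\frac{dy}{y^2}\ge c\min(1,\sqrt t),
\]
and $\kappa=\inf q>0$. Truncating and discretizing the positive measure in~(\ref{eq:screen}) gives elements of $\Cc$ that converge to $\I$ on $\D^\circ$, pointwise and hence locally uniformly. This proves Theorem~\ref{th:gauss}(a).

The same argument applies to $q-\kappa$. Since $\int_0^\infty(|x|-z)_+dz=x^2/2$, it shows that
\[
\I_0(\m)=\I(\m)-\frac\kappa2|\m|^2
\]
is also a locally uniform limit of elements of $\Cc$. In particular $\I_0$ is convex and increases along rays.

\section{From screening to a finite machine}\label{app:finite}

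We prove Theorem~\ref{th:gauss}(b). Let $\m_1,\dots,\m_K$ be the clusters and $\rho(\m)=\min_k|\m-\m_k|$. Choose $K$ generic orthonormal bases of $\R^d$, and let $\mathcal E$ be the list of their $Kd$ vectors. Any $d$ of these are independent, and each gives distinct projections of the $\m_k$. We have
\begin{equation}\label{eq:frame}
\sum_{\be\in\mathcal E}(\be\cdot\m)^2=K|\m|^2,\qquad
\sum_{\be\in\mathcal E}\min_k\,[\be\cdot(\m-\m_k)]^2\ge c_1\rho(\m)^2 ,
\end{equation}
with $c_1>0$. The inequality holds because one index $k$ attains the minimum for at least $d$ vectors.

\emph{A smooth potential tangent to $\I$.} Let $\delta>0$. Take elements of $\Cc$ converging to $\I_0$, compose them with $\m\mapsto\lambda\m$, and convolve them with a smooth non-negative kernel of small support. These operations preserve $\Cc$. Choose first $\lambda<1$ close to one, then the kernel, then the index in the sequence. Since $\I_0$ is smooth on $\D^\circ$ and $\I_0(\lambda\m)\le\I_0(\m)$, we obtain $J_0\in\Cc$ with smooth terms, such that $J_0\le\I_0+\delta$ on $\D$ and $J_0$ is $\delta$-close to $\I_0$ in $C^2$ on a fixed neighborhood of the clusters.

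Hermite interpolation along the first basis gives polynomials $p_\be$ of degree less than $2K$, with coefficients $O(\delta)$, such that $\sum_\be p_\be(\be\cdot\m)$ has the same value and gradient as $\I_0-J_0$ at each $\m_k$. We set $p_\be=0$ for the other bases. Put
\[
J(\m)=J_0(\m)+\sum_{\be\in\mathcal E}\varphi_\be(\be\cdot\m),\qquad\varphi_\be(t)=\frac\kappa{2K}t^2+p_\be(t).
\]
Then $J-\I$ vanishes to first order at the clusters, and $J\le\I+C\delta\rho^2$ on $\D$, with $C$ independent of $\delta$. For small $\delta$ we have $\varphi_\be''\ge\kappa/(2K)$ on $[-r_0,r_0]$.

\emph{Finitely many hyperplanes.} Replace each function of one variable in $J$ by the maximum of its tangents at the $K$ projected clusters. The result $V$ has the form~(\ref{eq:coulomb}). By~(\ref{eq:frame}), on $\D$,
\[
V\le J-\frac{\kappa c_1}{4K}\rho^2\le\I-\Bigl(\frac{\kappa c_1}{4K}-C\delta\Bigr)\rho^2 .
\]
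Fix $\delta$ so small that $V<\I$ away from the clusters. A convex function that touches a differentiable one from below has no kink at the contact point. So no hyperplane of $V$ passes through a cluster, and near $\m_k$ the function $V$ equals the tangent $\bmu_k\cdot\m-\Phi(\bmu_k)$ of $\I$.

In the notation~(\ref{eq:ell}), each $\m_k$ therefore has a unique maximizing hidden state $\bsigma^k$, with $\bmu_{\bsigma^k}=\bmu_k$ and $c_{\bsigma^k}=\Phi(\bmu_k)$. Any other state has $\ell_{\bsigma}<\I$ on all of $\D$. Since $\D$ is compact and $\I$ is lower semicontinuous, this gives $\Phi(\bmu_{\bsigma})<c_{\bsigma}$.

\emph{The weights of the clusters.} The machine~(\ref{eq:map}) is exactly the mixture of the $P_{\bmu_{\bsigma}}$ with weights proportional to $e^{N[\Phi_N(\bmu_{\bsigma})-c_{\bsigma}]}$. Each $\varphi_\be$ is strictly convex, so it contributes a hyperplane between any two consecutive projected clusters. This makes the $\bsigma^k$ affinely independent. We can thus shift the $z_j$ by $o(1)$ so that the weights of the $\bsigma^k$ are exactly proportional to $\omega(\{\bmu_k\})$. The shift leaves the $\bmu_{\bsigma}$ unchanged, and the finitely many other states keep a total weight at most $e^{-cN}$. Hence $Q\ge(1-e^{-cN})P_\omega$.

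\section{Binary modes}\label{app:binary}

We prove Theorem~\ref{th:fail}(a) by magnifying $\I$ near a vertex of $\D$, until it becomes the support function of a triangle. The construction was suggested by weighted majority games with several minimal weight systems~\cite{Isbell}.

For $d>11$, Jensen's inequality shows that the minimum of $\Phi$ over the last $d-11$ coordinates is attained at zero. So $\I(\m,0)$ is the $11$-dimensional function, and interior points $\m_{\bmu}$ correspond to interior points $\m_{(\bmu,0)}$. It is enough to treat $d=11$. Let
\[
\bmu^*=(-49,23,23,\ 9,9,9,9,9,\ 15,15,15).
\]
For $\bu\in\{-1,1\}^{11}$, let $i$ and $j$ count the plus signs facing the entries $9$ and $15$, and put $n=3i+5j$. Since $i\le5$ and $j\le3$, the value $n=24$ occurs and $n=23$ does not. Up to a global sign there are four cases for the first three coordinates:
\[
\begin{array}{c|c|l}
(u^1,u^2,u^3)&\bu\cdot\bmu^*&\text{values of modulus less than }7\\\hline
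(+,+,+)&6n-93&-3\ (n=15),\quad3\ (n=16)\\
(-,+,+)&6n+5&5\ (n=0)\\
(+,-,+)\text{ or }(+,+,-)&6n-139&5\ (n=24)
\end{array}
\]
The vectors with $|\bu\cdot\bmu^*|=3$ are those of the first row with $(i,j)=(5,0)$, $(0,3)$ or $(2,2)$. Let $\bxi$ be orthogonal to all of them. Comparing vectors of type $(2,2)$ shows that $\bxi$ is constant on each of the last two groups, with values $x$ and $y$ say. With $\Sigma=\xi_1+\xi_2+\xi_3$, the three types give
\[
\Sigma+5x-3y=\Sigma-5x+3y=\Sigma-x+y=0,
\]
so $\Sigma=x=y=0$. The orthogonal complement of these vectors is therefore the plane
\[
\Pi=\{(\xi_1,\xi_2,\xi_3,0,\dots,0):\ \xi_1+\xi_2+\xi_3=0\}.
\]
On $\Pi$ we have $\bu\cdot\bxi=0$ in the first row. In the other rows $\bu\cdot\bxi=-2\xi_l$, where $l$ is the position of the minus sign. Let $\mathcal T$ be the triangle $\{\bxi\in\Pi:\xi_1,\xi_2,\xi_3\le\frac12\}$, on which $\xi_l\ge-1$.

For $L>0$ put $\m_L=\nabla\Phi(L\bmu^*)$ and
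\begin{align*}
\Psi_L(\bxi)&=e^{8L}\bigl[\Phi(L\bmu^*+L\bxi)-\Phi(L\bmu^*)-L\bxi\cdot\m_L\bigr]\\
&=\EE\Bigl[L^2(\bu\cdot\bxi)^2\int_0^1\frac{e^{8L}(1-t)\,dt}{\cosh^2\bigl(L\,\bu\cdot(\bmu^*+t\bxi)\bigr)}\Bigr].
\end{align*}
Consider the segment from $\bu\cdot\bmu^*$ to $\bu\cdot(\bmu^*+\bxi)$. As $L\to\infty$, the term of $\bu$ tends to zero if $\bu\cdot\bxi=0$ or if the segment avoids $[-4,4]$. It tends to infinity, locally uniformly in $\bxi$, if $\bu\cdot\bxi\ne0$ and the segment meets $(-4,4)$. By the table, $\Psi_L\to0$ on the relative interior of $\mathcal T$. Also $\Psi_L\to\infty$ locally uniformly outside $\mathcal T$: the values $\pm3$ are responsible for this off $\Pi$, and the values $5$ on $\Pi\setminus\mathcal T$.

It follows that the Legendre transforms $\Psi_L^*(\by)$ converge to $f(\by)=\max_{\bxi\in\mathcal T}\by\cdot\bxi$. The lower bound is immediate. For the upper bound, the concave function $\by\cdot\bxi-\Psi_L(\bxi)$ vanishes at $0\in\mathcal T$. For large $L$ it is negative on the boundary of the $\epsilon$-neighborhood of $\mathcal T$, and hence outside it. Since $\Psi_L\ge0$, we get $\Psi_L^*(\by)\le f(\by)+\epsilon|\by|$ for large $L$, uniformly for bounded $\by$.

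On the other hand
\[
\Psi_L^*(\by)=e^{8L}\bigl[\I(\m_L+L^{-1}e^{-8L}\by)-\I(\m_L)\bigr]-\bmu^*\cdot\by .
\]
This is finite on any given ball for large $L$, so the arguments of $\I$ lie in $\D^\circ$.

Take unit weights, and for $\bx_l$, $l=1,2,3$, the orthogonal projection on $\Pi$ of the $l$th basis vector. Then $\bx_1+\bx_2+\bx_3=0$, $f(\bx_l)=\frac12$ and $f(-\bx_l)=1$. For $f$ the left side of~(\ref{eq:pop}) is $3$ and the right side is $\frac32$. So $\Psi_L^*$ violates~(\ref{eq:pop}) for large $L$, and so does $\I$, at points of $\D^\circ$. Three clusters at the pair barycenters then have $\Delta>0$.

\section{Large losses in dimensions two and three}\label{app:worst}

Let $h(x)=\frac12\sum_\pm(1\pm x)\log(1\pm x)$ be the Legendre transform of $\log\cosh$. Given vectors $\bv_1,\dots,\bv_n$ spanning $\R^d$ and a vector $\be$, let $p_\bu$ have mass $\delta/n$ at each $n\bv_j/\delta$ and mass $1-\delta$ at $\be/(1-\delta)$. The Legendre transform of a sum is an infimal convolution, so
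\[
\I(\m)=\min\Bigl\{(1-\delta)h(x)+\frac\delta n\sum_jh(x_j)\ :\ \m=x\be+\sum_jx_j\bv_j,\ \ |x|,|x_j|\le1\Bigr\}.
\]
With $\mathcal Z=\sum_j[-\bv_j,\bv_j]$, the domain $\D=\mathcal Z+[-\be,\be]$ does not depend on $\delta$. On it $|\I-J|\le\delta\log2$, where
\[
J(\m)=\min\{h(x):\ |x|\le1,\ \m-x\be\in\mathcal Z\}.
\]
As $\delta$ is arbitrary, it suffices to bound~(\ref{eq:Delta}) with $J$ in place of $\I$. The clusters may be put anywhere in $\D^\circ$. We may also translate the coordinates, since this preserves $\Cc$.

\emph{Proof of Theorem~\ref{th:fail}(b).} Take $\mathcal Z=[-2L,0]^2$ with $L\ge1$, and $\be=(1,1)$. On $[-L,1]^2$ we have $J(\by)=h(\max(0,y_1,y_2))$. The maximum appearing here is the function used in~\cite{Pinelis}.

Apply~(\ref{eq:pop}) to $(1,1)$, $(-L,0)$ and $(0,-L)$, with weights $L$, $1$ and $1$. Their barycenter is the origin, so for $V\le J$ the right side is at most $L\log2$. The pair barycenters are $(0,\frac L{L+1})$, $(\frac L{L+1},0)$ and $(-\frac L2,-\frac L2)$. They lie in $\D^\circ$ and have weights $L+1$, $L+1$ and $2$. Clusters at these points, with proportional weights, have a loss at least
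\[
\frac{2(L+1)\,h\bigl(\frac L{L+1}\bigr)-L\log2}{2L+4},
\]
which tends to $\frac12\log2$ as $L\to\infty$.

\emph{Proof of (c).} Let $n\ge3$, $0<x<1$ and $L>1$. Take
\[
\be=(0,0,1),\qquad{\bf a}_j=\Bigl(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n,-1\Bigr),\qquad\mathcal Z=\sum_{j=1}^n[0,L^2{\bf a}_j].
\]
Define the points
\[
\bp=x\be,\qquad\bx_j=\bp+L{\bf a}_j,\qquad\by_j=\bp+L^2{\bf a}_j,\qquad\bo=\bp-L\be .
\]
The $\bx_j$ form a regular polygon with center $\bo$. The average of the ${\bf a}_j$ is $-\be$, so $\bo$ and the $\bx_j$ lie in $\D^\circ$, and $J(\bo)=J(\bp-\be)=0$. The set $\mathcal Z$ lies in the cone $y_3\le-(y_1^2+y_2^2)^{1/2}$, so $J(\bx_j)=h(x)$. Also $J\le\log2$ at $\bp$ and at the $\by_j$.

It is enough to consider $V\le J$ of the form~(\ref{eq:coulomb}). Let $\bar V=\frac1n\sum_jV(\bx_j)$. Write $V=A+\sum_\ell\ell_+$, where $A$ and the $\ell$ are affine and each $\ell(\bo)\le0$. Then $A(\bo)=V(\bo)\le0$. Call $\ell$ \emph{wide} if it is positive at three or more of the $\bx_j$, and put $U=A+\sum_{\rm wide}\ell_+\le V$.

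We first show that $U(\bp)$ cannot be much above zero. The center $\bo$ is an affine combination of any three vertices of the polygon. So a wide $\ell$ satisfies $|\ell(\bo)|\le C_n\,\frac1n\sum_j\ell_+(\bx_j)$, with $C_n$ depending only on $n$. Summing gives $\sum_{\rm wide}|\ell(\bo)|\le C_n(\bar V-V(\bo))$. Since $\bp-\be=\bp+(\bo-\bp)/L$,
\[
U(\bp)-U(\bp-\be)\le\frac1L\Bigl[A(\bp)-A(\bo)+\sum_{\rm wide}\bigl(\ell_+(\bp)+|\ell(\bo)|\bigr)\Bigr].
\]
Now $U(\bp-\be)\le0$, while $U(\bp)$ and $\bar V$ are at most $\log2$. Hence
\[
U(\bp)\le\gamma\,\bigl(\log2+|V(\bo)|\bigr),\qquad\gamma=\frac{1+C_n}L .
\]

Next we use $\bx_j=(1-\frac1L)\bp+\frac1L\by_j$. We apply convexity to $U$ for every $j$, and to each remaining $\ell_+$ only for the at most two indices with $\ell(\bx_j)>0$. This gives
\begin{align*}
\bar V&\le\Bigl(1-\frac1L\Bigr)\Bigl[U(\bp)+\frac2n\bigl(V(\bp)-U(\bp)\bigr)\Bigr]+\frac1{Ln}\sum_jV(\by_j)\\
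&\le\Bigl(\gamma+\frac2n+\frac1L\Bigr)\log2+\gamma|V(\bo)| .
\end{align*}
Take $L$ so large that $\gamma<1$. Put a cluster of weight $\gamma$ at $\bo$, and one of weight $(1-\gamma)/n$ at each $\bx_j$. The loss of $V$ is
\[
\gamma|V(\bo)|+(1-\gamma)\bigl(h(x)-\bar V\bigr)\ge(1-\gamma)\Bigl[h(x)-\Bigl(\gamma+\frac2n+\frac1L\Bigr)\log2\Bigr].
\]
Letting $L\to\infty$, then $n\to\infty$ and $x\to1$, the right side tends to $\log2$.

\end{document}
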